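# Self-tuning over networks: Exact distributed differentiation with an unknown signal bound on an unknown undirected graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The REDCHO protocol lets networked agents estimate the average of their signals and its derivatives. Its global convergence results require a known bound $L$ on the signal mismatch, and gains designed from the graph. We remove both requirements at every differentiation order, for fixed connected undirected graphs and positive leakage rates. Each link tunes its own gain from its own disagreement, with no additional transmitted variable. If the mismatch is bounded and communication is exact, the agents agree in finite time and recover the average and its derivatives asymptotically. The gains become constant and, for a given graph and initial error, are at most linear in $L$, which is the optimal order. With a positive tolerance, they also become constant under bounded communication errors. For fixed gains, we give a cut condition that is necessary for exact agreement, and sufficient when it holds with a margin and the continuous terms have large enough gains.

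## 1. Introduction

In distributed differentiation, each agent holds a time-varying signal and must estimate the network average and its derivatives by communicating with its neighbors. The problem extends Dynamic Average Consensus (DAC), for which linear protocols generally leave an error under persistent variation (Kia et al., 2019). The EDCHO protocol and its initialization-free version REDCHO (Aldana-López et al., 2021, 2022) remove this error using high-order sliding modes (Levant, 2003), while sharing one scalar per agent.

Convergence of REDCHO was first proved locally. Aldana-López et al. (2026) proved global finite-time consensus for the first-order differentiator through a convex Lyapunov function. Aldana-López (2026) extended this to every order, for leakage rates proportional to the homogeneity weights. Both results state that suitable common gains exist for a given graph and a known mismatch bound. The gains are then sought by solving optimization problems that involve the whole graph. Thus the protocol is distributed, but its tuning is not.

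Adaptive link gains avoid global information in DAC schemes based on first-order sliding modes or their continuous approximations (Zhao et al., 2017; George and Freeman, 2019; Xu et al., 2024). We know of no corresponding result for REDCHO. There are two obstacles. The admissible proportions among the gains of a link are not known without the graph. Moreover, links that adapt independently can reach gains of very different sizes.

In this work, we prove a convergence estimate whose constants do not depend on the ratios between link gains. From it we obtain a self-tuning differentiator of any order, valid on every fixed connected undirected graph, for every bounded mismatch and any positive leakage rates. We also identify the exact threshold for the discontinuous gain.

Three ideas are borrowed. Fenchel–Young gaps serve as Lyapunov functions in the two 2026 papers above, following the scalar construction of Cruz-Zavala and Moreno (2019). Viewing the tail of a differentiator as a perturbed differentiator of lower order goes back to Levant (2003). Switching gains until a performance test is passed is classical in adaptive control (Fu and Barmish, 1986).

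### 1.1 Notation

Write $\lceil z\rfloor^\alpha=|z|^\alpha\operatorname{sign}(z)$ for $\alpha>0$. The symbol $\lceil z\rfloor^0$ means $\operatorname{sign}(z)$ if $z\ne0$, and any value in $[-1,1]$ if $z=0$. Norms are Euclidean. The differentiation order is $m\ge1$, and we set $n=m+1$ and $r_\mu=1-\mu/n$.

## 2. Self-Tuning Distributed Differentiation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ nodes and neighbor sets $\mathcal N_i$. Agent $i$ has an $n$ times differentiable signal $s_i$. The goal is to estimate $\bar s=\frac1N\sum_i s_i$ and its first $m$ derivatives.

Fix leakage rates $\gamma_0,\dots,\gamma_m$, either all positive or all zero, and let $\gamma=\min_\mu\gamma_\mu$. With $P=I-\frac1N\mathbf 1\mathbf 1^\top$, define the mismatch $d$ by
$$
w_0=[s_1,\dots,s_N]^\top,\qquad w_{\mu+1}=\dot w_\mu+\gamma_\mu w_\mu,\qquad d=Pw_n .
$$
Let $\Gamma\in\mathbb R^{n\times n}$ have diagonal $-\gamma_0,\dots,-\gamma_m$, ones on the superdiagonal, and zeros elsewhere. Let $G$ have rows $[1,0,\dots,0]\Gamma^\mu$, $\mu=0,\dots,m$. We use REDCHO with one gain $\ell_{ij}=\ell_{ji}$ per link:
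$$
\begin{aligned}
&\textbf{Dynamics:}&&\dot\eta_{i,\mu}=\sum_{j\in\mathcal N_i}k_\mu(\ell_{ij})\lceil z_{ij}\rfloor^{r_{\mu+1}}+\eta_{i,\mu+1}-\gamma_\mu\eta_{i,\mu},\\
&\textbf{Outputs:}&&\hat s_{i,\mu}=s_i^{(\mu)}-(G\eta_i)_\mu,\\
&\textbf{Link disagreement:}&&z_{ij}=\hat s_{i,0}-\hat s_{j,0}+\nu_{ij}.
\end{aligned}\tag{1}
$$
Here $0\le\mu\le m$, $\eta_i=[\eta_{i,0},\dots,\eta_{i,m}]^\top$ and $\eta_{i,n}=0$. The measurable errors $\nu_{ij}=-\nu_{ji}$ model sensor noise, quantization or triggered transmission, when both ends use the transmitted values. The gain functions are
$$
k_\mu(\ell)=\ell^{(\mu+1)/n}\,\theta(\ell)^{(\mu+1)(m-\mu)/2},\qquad \theta(\ell)=\theta_0\ell^\beta,\tag{2}
$$
with $\theta_0>0$ and $\beta\in[0,1]$. Each of $k_0,\dots,k_m$ is a constant times a power of $\ell$ with exponent in $[1/n,n^2]$. With $k_{-1}=1$,
$$
k_m(\ell)=\ell,\qquad k_\mu(\ell)/k_{\mu-1}(\ell)=\ell^{1/n}\theta(\ell)^{m/2-\mu}.\tag{3}
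$$

Fix a tolerance $\varepsilon\in[0,1]$. Each link $e$ holds its gain constant on periods $[t^e_k,t^e_{k+1})$, where $t^e_0=0$, and applies the rule
$$
\begin{aligned}
t^e_{k+1}&=t^e_k+\tau_e\big(1+\log\ell_e(t^e_k)\big),\\
\ell_e(t^e_{k+1})&=\begin{cases}\ell_e(t^e_k)+1,&\text{if }\operatorname*{ess\,sup}_{[t^e_k,t^e_{k+1}]}|z_e|>\varepsilon\,\ell_e(t^e_k),\\ \ell_e(t^e_k),&\text{otherwise.}\end{cases}
\end{aligned}\tag{4}
$$
Both ends know $|z_e|$, so each can run (4), and only $\hat s_{i,0}$ is transmitted. Raising $\ell_e$ eventually overcomes the unknown mismatch. If $\beta>0$, it also raises $\theta(\ell_e)$, which separates the time scales of (1) as much as the unknown graph requires.

Solutions are locally absolutely continuous and satisfy (1) almost everywhere, with opposite measurable selections of $\lceil0\rfloor^0$ at the two ends of a link. They exist on $[0,\infty)$, since the right-hand side has at most linear growth and the updates do not accumulate (Filippov, 1988).

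**Assumption 1.** There is $L\ge0$, unknown to the agents, such that $\|d(t)\|\le L$ and $|\nu_e(t)|\le\varepsilon L$ for all $e$ and $t\ge0$.

For $\varepsilon=0$ communication is exact. For $\varepsilon>0$ any bounded errors are allowed.

Define the consensus errors $x_\mu=P(w_\mu-[\eta_{1,\mu},\dots,\eta_{N,\mu}]^\top)$ and $x=(x_0,\dots,x_m)$. The main result is the following.

**Theorem 1.** *Choose any $\gamma_0,\dots,\gamma_m>0$, $\theta_0>0$, $\beta\in(0,1]$, $\tau_e>0$ and $\ell_e(0)\ge1$. There is a constant $C$, depending only on these parameters, $m$ and $\mathcal G$, with the following property. Under Assumption 1, and with $B=2+L+\|x(0)\|$, every solution of (1), (2), (4) satisfies:*

1. *The gains change finitely many times, and $\ell_e(t)\le CB$ for all $e$ and $t$.*
2. *If $\varepsilon=0$, then $\hat s_{i,\mu}(t)=\hat s_{j,\mu}(t)$ for all $i,j,\mu$, except on finitely many intervals of total length at most $CB\log B$. In particular, consensus holds after a finite time. Moreover, $\hat s_{i,\mu}(t)-\bar s^{(\mu)}(t)\to0$.*
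3. *If $\varepsilon>0$, then $\limsup_{t\to\infty}|\hat s_{i,\mu}(t)-\bar s^{(\mu)}(t)|\le c\,\varepsilon^{r_\mu}$, where $c$ depends only on $B$ and on the same data as $C$.*

The second result concerns fixed gains. For $S\subseteq\mathcal V$, let $\partial S$ be the set of links with exactly one end in $S$.

**Theorem 2.** *Let $\nu=0$ and let the gains $\ell_e>0$ be constant. Consider the condition*
$$
\sum_{i\in S}d_i(t)\le\rho\sum_{e\in\partial S}\ell_e\qquad\text{for all }S\subseteq\mathcal V.\tag{5}
$$

1. *For each $\rho\in(0,1)$ there is $\theta^*$, depending only on $\rho$, $m$, $\mathcal G$ and the leakage rates, with the following property. If $\theta(\ell_e)\ge\theta^*$ for all $e$ and (5) holds for all $t$, then every solution of (1) reaches consensus in finite time. If also $\gamma>0$, then $\hat s_{i,\mu}-\bar s^{(\mu)}\to0$.*
2. *If a solution is in consensus on $[T,\infty)$, then (5) holds with $\rho=1$ for almost all $t\ge T$.*

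To derive the error system, let $b_e$ be the columns of an incidence matrix of $\mathcal G$. They span $\mathcal X=\mathbf 1^\perp$. With $x_n:=d$, differentiation gives
$$
\dot x_\mu=x_{\mu+1}-\gamma_\mu x_\mu-\sum_{e\in\mathcal E}k_\mu(\ell_e(t))\,b_e\big\lceil\langle b_e,x_0\rangle+\nu_e\big\rfloor^{r_{\mu+1}},\quad 0\le\mu\le m.\tag{6}
$$
When $d$ is bounded, $x$ is locally absolutely continuous. The couplings cancel in $\bar\eta=\frac1N\sum_i\eta_i$, and $G[w_{0,i},\dots,w_{m,i}]^\top=[s_i,\dots,s_i^{(m)}]^\top$. Hence
$$
\dot{\bar\eta}=\Gamma\bar\eta,\qquad \hat s_{i,\mu}-\bar s^{(\mu)}=\big(G([x_{0,i},\dots,x_{m,i}]^\top-\bar\eta)\big)_\mu.\tag{7}
$$
Thus $x=0$ gives consensus, and $\bar\eta\to0$ if $\gamma>0$. Also, if $\nu=0$ and $x_0=0$ on a nondegenerate interval, then (6) successively gives $x_1=\dots=x_m=0$ there.

## 3. Abstract Chains with Unequal Gains

We study (6) in a form that is preserved by orthogonal projections.

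**Assumption 2.** $\mathcal X$ is a finite-dimensional Euclidean space, $(b_e)_{e\in\mathcal E}$ is a finite family spanning $\mathcal X$ with $\|b_e\|\le2$, and $\rho\in(0,1)$.

Constants in this section may depend on these data, on $m$ and on the leakage rates.

**Theorem 3.** *Under Assumption 2, there are $\theta^*,\sigma,C>0$ with the following property. Let $x$ solve (6) on $[t_0,t_1]$. Suppose that, for some numbers $\bar\ell_e>0$ and $\bar\nu\ge0$, almost everywhere*
$$
\begin{gathered}
\theta(\bar\ell_e)\ge\theta^*,\qquad \bar\ell_e\le\ell_e(t)\le(1+\sigma)\bar\ell_e,\qquad|\nu_e(t)|\le\bar\nu,\\
\langle d(t),u\rangle\le\rho\sum_e\bar\ell_e|\langle b_e,u\rangle|\quad\text{for all }u\in\mathcal X.
\end{gathered}\tag{8}
$$
*Then $\|x_0(t)\|\le C\bar\nu$ for $t_0+T_*\le t\le t_1$, where*
$$
T_*=C\int_0^{R_0^{1/n}}\!\frac{ds}{\gamma s+v},\quad v=\min_e\frac{k_m(\bar\ell_e)}{k_{m-1}(\bar\ell_e)},\quad R_0=\max_{0\le\mu\le m}\Big(\frac{\|x_\mu(t_0)\|}{k_{\mu-1}(\min_e\bar\ell_e)}\Big)^{1/r_\mu}.
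$$

The constants do not depend on the $\bar\ell_e$. The proof proceeds as follows. Lemma 1 gives a descent estimate, and Lemma 2 uses it to treat gains of comparable size. Section 3.3 splits arbitrary gains into groups of comparable size with wide gaps between them.

### 3.1 Lyapunov function

Fix $A\ge1$. For weights $a_{\mu,e}\in[1,A]$ and $0\le\mu\le m$, put
$$
F^\nu_\mu(y)=\sum_e a_{\mu,e}\,b_e\lceil\langle b_e,y\rangle+\nu_e\rfloor^{r_{\mu+1}}.
$$
Write $F_\mu$ when $\nu=0$, and set $F_{-1}(y)=y$. For $\mu<m$, the map $F_\mu$ is the gradient of $U_\mu(y)=\langle y,F_\mu(y)\rangle/(1+r_{\mu+1})$. It is a strictly monotone homeomorphism, by Lemma 3 in the Appendix. All compactness arguments below include the weights, so the constants depend on them only through $A$.

**Lemma 1.** *Let $0\le j\le m$, $B\ge1$ and $\alpha>0$. There are $M>B$ and $\kappa,T>0$ with the following property. Let $\xi$ be absolutely continuous on $[0,t_1]$, let $\|\xi(0)\|,\|u\|\le B$, and put $y=F_{j-1}^{-1}(\xi)$. Suppose that, for some $c>0$,*
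$$
\langle y-u,\dot\xi\rangle\le-c\quad\text{at almost all times with }\|\xi\|\le M\text{ and }\|y-u\|\ge\kappa .
$$
*Then $\|\xi\|<M$ throughout, and $\|y-u\|+\|\xi-F_{j-1}(u)\|\le\alpha$ for $t\ge T/c$.*

**Proof.** Consider the gap
$$
V=U_{j-1}(u)+U^*_{j-1}(\xi)-\langle u,\xi\rangle,
$$
where $U^*$ is the convex conjugate. Let $T$ be its maximum over $\|\xi\|,\|u\|\le B$. By Lemma 3, there is $M>B$ such that $V>T$ whenever $\|\xi\|\ge M$.

The gap vanishes exactly when $y=u$. By compactness, there is $V_0\in(0,T)$ such that $V\le V_0$ implies the desired accuracy. There is then $\kappa>0$ such that $\|y-u\|<\kappa$ implies $V\le V_0$.

Since $\dot V=\langle y-u,\dot\xi\rangle$, we have $V(t)\le\max\{V_0,T-ct\}$ as long as $\|\xi\|\le M$. Hence $\|\xi\|$ never reaches $M$, and the claim follows. ∎

### 3.2 Gains of comparable size

The *chain of index $j$* is the system
$$
\dot\xi_\mu=\omega_\mu\big(\xi_{\mu+1}-F^\nu_\mu(y)+p_\mu\big)-\gamma_\mu\xi_\mu,\quad j\le\mu\le m,\qquad y=F_{j-1}^{-1}(\xi_j).\tag{9}
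$$
The rates $\omega_\mu>0$ are constant, and $\nu_e,p_\mu,\xi_n$ are measurable inputs. We require $\langle\xi_n,u\rangle\le\rho\sum_ea_{m,e}|\langle b_e,u\rangle|$ for all $u\in\mathcal X$. In particular, $\|\xi_n\|\le2A|\mathcal E|$.

**Lemma 2.** *Let $0\le j\le m$, $B\ge1$ and $\alpha\in(0,1]$. There are $M\ge B$, $\delta\in(0,1]$, $\vartheta\ge1$ and $T>0$ with the following property. Suppose that $\omega_\mu\ge\vartheta\omega_{\mu+1}$ for $j\le\mu<m$, that all $\|\xi_\mu(0)\|\le B$, and that $|\nu_e|,\|p_\mu\|\le\delta$ on $[0,t_1]$. Then, for $j\le\mu\le m$,*
$$
\|\xi_\mu(t)\|\le M\ \text{ on }[0,t_1],\qquad\|\xi_\mu(t)\|\le\alpha\ \text{ for }\ \frac{T}{\omega_m+\gamma}\le t\le t_1 .
$$

**Proof.** We use downward induction on $j$.

*Index $m$.* Since $z\lceil z+\nu_e\rfloor^0\ge|z|-2\delta$,
$$
\langle y,\dot\xi_m\rangle\le-\omega_m\Big((1-\rho)\sum_e|\langle b_e,y\rangle|-2A|\mathcal E|\delta-\delta\|y\|\Big)-\gamma\langle y,F_{m-1}(y)\rangle .
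$$
Take $M,\kappa$ from Lemma 1. On the compact set $\|\xi_m\|\le M$, $\|y\|\ge\kappa$, the right-hand side is at most $-c(\omega_m+\gamma)$ for some $c>0$, provided $\delta$ is small. Lemma 1 with $u=0$ gives the claim.

*Index $j<m$.* Put $y^+=F_j^{-1}(\xi_{j+1})$. The states $\xi_{j+1},\dots,\xi_m$ form a chain of index $j+1$, with errors
$$
\nu_e+\langle b_e,y-y^+\rangle.\tag{10}
$$
Choose the following constants in order.

- Take $\alpha_1\in(0,\alpha]$ such that $\|\xi_{j+1}\|,\|y-y^+\|\le\alpha_1$ imply $\|\xi_j\|\le\alpha$.
- Take $M_1,\delta_1,\vartheta_1,T_1$ from the induction hypothesis for $(B+1,\alpha_1)$. Put $\alpha_2=\min\{\alpha_1,\delta_1/4\}$.
- Let $B_1\ge B$ bound $\|y^+\|$ and $\|\xi_j\|$ on the set $\|\xi_{j+1}\|\le M_1+1$, $\|y-y^+\|\le1$.
- Take $M_2,\kappa,T_2$ from Lemma 1 for $(B_1,\alpha_2/2)$.
- By strict monotonicity, take $c>0$ such that $\langle y-u,F_j(y)-F_j(u)\rangle\ge2c$ whenever $\|\xi_j\|\le M_2$, $\|u\|\le B_1$ and $\|y-u\|\ge\kappa$.

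A small $\iota\in(0,1)$ is fixed in Case 1. We require $\delta\le\delta_1/2$ and $\vartheta\ge\max\{\vartheta_1,1/\iota\}$.

*Case 1: $\gamma\le\iota\omega_j$.* Put $h=T_2/(c\omega_j)$. Let $[0,t_2]\subseteq[0,t_1]$ be the largest interval on which $\|\xi_j\|\le M_2$ and $\|\xi_\mu\|\le M_1+1$ for $j<\mu\le m$. On it, for $j<\mu\le m$,
$$
\|\dot\xi_\mu\|\le K(\omega_\mu+\gamma)\le2K\iota\omega_j,
$$
with $K$ independent of $\iota,\delta,\vartheta$. These states therefore move by at most $4K\iota T_2/c$ on any window $J=[s,s+2h]\cap[0,t_2]$.

On $J$, set $u=y^+(s)$. Then $\dot\xi_j=\omega_j(F_j(u)-F_j(y)+q)$, where
$$
q=\xi_{j+1}-\xi_{j+1}(s)+F_j(y)-F_j^\nu(y)+p_j-\gamma_j\xi_j/\omega_j .
$$
Since $r_{j+1}>0$, the remainder $q$ tends to zero uniformly as $\iota,\delta\to0$. Fix $\iota$ and an upper bound on $\delta$ so that, on every window:

- $|\langle y-u,q\rangle|\le c$;
- $y^+$ moves by at most $\alpha_2/2$;
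- each $\xi_\mu$ with $j<\mu\le m$ moves by at most $1$.

If $\|\xi_j(s)\|\le B_1$, Lemma 1 applies on $J$ with rate $c\omega_j$. It gives $\|\xi_j\|<M_2$ on $J$, and $\|y-y^+\|\le\alpha_2$ on $J$ from time $s+h$ on. In particular, $\|\xi_j(s+h)\|\le B_1$ if $s+h\le t_2$. Taking $s=0,h,2h,\dots$ yields $\|\xi_j\|<M_2$ on $[0,t_2]$, and $\|y-y^+\|\le\alpha_2$ for $h\le t\le t_2$.

For $j<\mu\le m$, we have $\|\xi_\mu\|\le B+1\le M_1$ up to time $\min\{h,t_2\}$. After time $h$, the errors (10) are bounded by $\delta+2\alpha_2\le\delta_1$. The induction hypothesis then gives $\|\xi_\mu\|\le M_1$. All bounds defining $t_2$ are thus strict, so $t_2=t_1$.

For $t\ge h+T_1/(\omega_m+\gamma)$, the induction hypothesis and the choice of $\alpha_1$ bound all states by $\alpha$. Finally, $\omega_m+\gamma\le2\omega_j$ gives $h\le2T_2/(c(\omega_m+\gamma))$.

*Case 2: $\gamma>\iota\omega_j$.* As long as $\|\xi_\mu\|\le B+1$ for $j<\mu\le m$, homogeneity gives
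$$
\tfrac{d}{dt}\|\xi_j\|\le-\gamma\Big(\|\xi_j\|-\tfrac{K'}{\iota}\big(1+\|\xi_j\|^{r_{j+1}/r_j}\big)\Big).
$$
The exponent is less than one, so $\|\xi_j\|\le M_3$ for some $M_3\ge B$. Variation of constants then gives
$$
\|\xi_\mu(t)\|\le Be^{-\gamma t}+K''\omega_\mu/\gamma\le Be^{-\gamma t}+K''/(\iota\vartheta),\qquad j<\mu\le m .
$$
The constants $K',K'',M_3$ do not depend on $\delta$ or $\vartheta$.

Given $\alpha_3\in(0,\alpha]$, enlarge $\vartheta$ so that $K''/(\iota\vartheta)\le\alpha_3/2$. These bounds then persist on $[0,t_1]$. Moreover, $\|\xi_\mu\|\le\alpha_3$ for $j<\mu\le m$ and $t\ge t_3:=\gamma^{-1}\log(2B/\alpha_3)$.

Take $M_4,\kappa_4,T_4$ from Lemma 1 for $(M_3,\alpha)$. We have
$$
\langle y,\dot\xi_j\rangle=-\omega_j\langle y,F^\nu_j(y)-\xi_{j+1}-p_j\rangle-\gamma_j\langle y,F_{j-1}(y)\rangle .
$$
Suppose $t\ge t_3$, $\|\xi_j\|\le M_4$ and $\|y\|\ge\kappa_4$. The first inner product on the right is nonnegative if $\delta$ and $\alpha_3$ are small. The second is at least some $c'>0$. Lemma 1 with $u=0$ gives $\|\xi_j\|\le\alpha$ for $t\ge t_3+T_4/(c'\gamma)$. Since $\omega_m+\gamma\le(1+1/\iota)\gamma$, this time has the required form. ∎

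### 3.3 Convergence for arbitrary gains

We now prove Theorem 3. Write $E=|\mathcal E|$.

*Step 1: decomposition.* For an ordered partition $\mathcal E_1,\mathcal E_2,\dots$ of $\mathcal E$, define $\mathcal K_0=\mathcal X$ and
$$
\mathcal K_g=\{u\in\mathcal K_{g-1}:\langle b_e,u\rangle=0\ \ \forall e\in\mathcal E_g\},\qquad\mathcal X_g=\mathcal K_{g-1}\cap\mathcal K_g^\perp .
$$
Then $\mathcal X$ is the orthogonal sum of the $\mathcal X_g$. Let $P_g$ be the orthogonal projection onto $\mathcal X_g$. We have $P_gb_e=0$ if $e$ belongs to a group before $\mathcal E_g$. The family $(P_gb_e)_{e\in\mathcal E_g}$ spans $\mathcal X_g$, since a vector of $\mathcal X_g$ orthogonal to it lies in $\mathcal K_g$.

Given $A\ge1$, apply Lemma 2 to this family on each nonzero $\mathcal X_g$, with $j=0$, $B=1$, $\alpha=1/2$, and $(1+\rho)/2$ in place of $\rho$. There are finitely many ordered partitions, so we may use common constants $M,\delta,\vartheta,T$ depending on $A$. Put $Q=(1+4EM)/\delta$.

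*Step 2: separated groups.* Let $l_g=\min_{e\in\mathcal E_g}\bar\ell_e$. Suppose that, for some $\Delta\ge2$ and all $g$ and $\mu$,
$$
a_{\mu,e}:=\frac{k_\mu(\bar\ell_e)}{k_\mu(l_g)}\le A\ \text{ for }e\in\mathcal E_g,\qquad\bar\ell_e\le\frac{l_g}{\Delta}\ \text{ for }e\text{ in later groups}.\tag{11}
$$
For $R>0$, define
$$
\xi^g_\mu=\frac{P_gx_\mu}{k_{\mu-1}(l_g)(Q^gR)^{r_\mu}},\qquad 0\le\mu\le n.
$$
Let $\mathcal B(R)$ be the set of states for which $\|\xi^g_\mu\|\le1$ for all $g$ and $\mu\le m$. These sets increase with $R$.

We claim the following for $\Delta$ large and $\sigma$ small, both depending on $A$, and $\theta^*\ge\vartheta$. If $R\ge\bar\nu$ and $x(s)\in\mathcal B(R)$, then, up to time $t_1$,
$$
\|x_0(t)\|\le EMQ^ER\ \text{ for }t\ge s,\qquad x(t)\in\mathcal B(R/2)\ \text{ for }t\ge s+\frac{TQ^E}{\gamma+vR^{-1/n}}.\tag{12}
$$

Projecting (6) shows that $\xi^g$ solves the chain (9) of index $0$, with rates
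$$
\omega_\mu=\frac{k_\mu(l_g)}{k_{\mu-1}(l_g)}(Q^gR)^{-1/n}.
$$
By (3), $\omega_\mu/\omega_{\mu+1}=\theta(l_g)\ge\vartheta$. Also $\omega_m\ge vQ^{-E}R^{-1/n}$. We bound the three inputs of this chain as long as $\|\xi_0^{g'}\|\le2M$ for every group $g'$.

First, for $e\in\mathcal E_g$, the error inside the nonlinearities has magnitude
$$
\frac{\big|\nu_e+\sum_{g'<g}\langle b_e,P_{g'}x_0\rangle\big|}{Q^gR}\le\frac{1+4EM}{Q}=\delta .
$$

Second, $p_\mu$ collects the variation of the gains in $\mathcal E_g$ and the couplings of later groups. Every link satisfies $|\langle b_e,x_0\rangle+\nu_e|\le ZR$, where $Z=(1+4EM)Q^E$. For $\sigma\le1$, the bounds on the exponents in (2) give
$$
\|p_\mu\|\le2EZ\Big(A\big((1+\sigma)^{n^2}-1\big)+(2/\Delta)^{1/n}\Big).
$$
This is at most $\delta$ for small $\sigma$ and large $\Delta$.

Third, for $u\in\mathcal X_g$, conditions (8) and (11) give
$$
\langle\xi^g_n,u\rangle\le\rho\sum_{e\in\mathcal E_g}a_{m,e}|\langle P_gb_e,u\rangle|+\frac{2E}{\Delta}\|u\|.
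$$
By the spanning property, for large $\Delta$ the last term is absorbed by replacing $\rho$ with $(1+\rho)/2$.

Lemma 2 now gives $\|\xi_0^g\|\le M<2M$ for all $g$. By continuity, these estimates persist up to $t_1$. The two conclusions of Lemma 2 yield (12), since $1/2\le2^{-r_\mu}$. Denote a sufficient gap by $\Delta(A)$.

*Step 3: a suitable partition always exists.* Define
$$
D_0=1,\qquad A_i=D_i^{En^2},\qquad D_{i+1}=\max\{2D_i,\Delta(A_i)\}.
$$
Sort the $\bar\ell_e$ in decreasing order. There are $E-1$ ratios of consecutive terms, so one of the $E$ disjoint intervals $(D_i,D_{i+1}]$, $0\le i<E$, contains none of them.

Cut the list wherever the ratio exceeds $D_{i+1}$. Gains within a group then differ by a factor of at most $D_i^E$. Hence (11) holds with $A=A_i$ and $\Delta=D_{i+1}\ge\Delta(A_i)$. Taking the worst constants over these $E$ values of $i$ makes them independent of the $\bar\ell_e$.

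*Step 4: iteration.* We have $x(t_0)\in\mathcal B(R)$ for every positive $R\ge R_0$. Apply (12) with $R=R_0,R_0/2,\dots$ for as long as $R>\bar\nu$. With $s_k=(2^{-k}R_0)^{1/n}$, the total time used is at most
$$
TQ^E\sum_{k\ge0}\frac{s_k}{\gamma s_k+v}\le\frac{TQ^E}{1-2^{-1/n}}\int_0^{s_0}\frac{ds}{\gamma s+v}.
$$
Within this time the solution has visited $\mathcal B(R)$ for every positive $R\ge\bar\nu$. The first part of (12) then gives $\|x_0\|\le EMQ^E\bar\nu$, including when $\bar\nu=0$. This proves Theorem 3. ∎

## 4. Proof of the Main Results

### 4.1 Proof of Theorem 2

Since $\sum_id_i=0$, condition (5) gives, for every $u\in\mathcal X$,
$$
\langle d,u\rangle=\int_{\mathbb R}\sum_{i:\,u_i>c}d_i\;dc\le\rho\sum_e\ell_e|\langle b_e,u\rangle| .
$$
Theorem 3 with $\bar\nu=0$ shows that $x_0$, and hence $x$, vanishes after a finite time. Item 1 follows from (7).

Conversely, consensus on $[T,\infty)$ gives $x=0$ there. The last equation of (6) becomes $d=\sum_e\ell_eu_eb_e$ almost everywhere, with $|u_e|\le1$. Summing over $i\in S$ proves item 2. ∎

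### 4.2 Proof of Theorem 1

Let $\lambda=\lambda_0B$ and $h=1+\log\lambda$, where $\lambda_0\ge\max_e\ell_e(0)$ is a large constant. The constants $C,C_1,C_2,K$ below depend only on the data in the statement, and not on $\lambda_0$. Let $\tau_-$ and $\tau_+$ be the smallest and largest $\tau_e$.

Call an increment of a gain *low* if its value before the increment is less than $\lambda$. There are at most $|\mathcal E|\lambda$ low increments in total.

Let $t^\dagger\le\infty$ be the first time at which some gain exceeds $\lambda^2$. Periods that begin before $t^\dagger$ last at most $2\tau_+h$. Periods with gain at least $\lambda$ last at least $\tau_-h$.

*Step 1: a polynomial bound.* For finite $t\le t^\dagger$, let $X=\max_{[0,t]}\|x\|$. Since $\Gamma$ is Hurwitz and $|\nu_e|\le\lambda$, variation of constants in (6) gives
$$
\lambda+X\le C\lambda^{2n^2}(\lambda+X)^{m/n}.
$$
Hence $X\le C\lambda^{2n^3}$.

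*Step 2: windows without low increments.* We claim that there are $C_1\ge2\tau_+$ and $C_2\ge1$ with the following property. If $C_1h\le t\le t^\dagger$ and no low increment occurs in $[t-C_1h,t+C_1h]$, then
$$
|z_e|\le C_2\lambda\varepsilon\quad\text{almost everywhere on }[t-2\tau_+h,t],\ \text{ for all }e.\tag{13}
$$

Put $t_0=t-C_1h$ and $\mathcal F=\{f\in\mathcal E:\ell_f(t_0)<\lambda\}$. For $f\in\mathcal F$, every period that meets $(t_0,t)$ ends within the window, and therefore ends without an increment. By (4), $|z_f|\le\lambda\varepsilon$ almost everywhere on $[t_0,t]$. Thus $|\langle b_f,x_0\rangle|\le2\lambda\varepsilon$ there.

Let $\Pi$ be the orthogonal projection onto
$$
\mathcal Y=\{u\in\mathcal X:\langle b_f,u\rangle=0\ \ \forall f\in\mathcal F\}.
$$
Equivalence of norms on the span of the $b_f$ gives $\|x_0-\Pi x_0\|\le C\lambda\varepsilon$ on $[t_0,t]$. If $\mathcal Y=\{0\}$, this proves (13).

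Otherwise, since $\Pi b_f=0$ for $f\in\mathcal F$, the states $\Pi x_\mu$ solve (6) on $\mathcal Y$. The spanning family is $(\Pi b_e)_{e\notin\mathcal F}$, the disturbance is $\Pi d$, and the errors are $\nu_e+\langle b_e,x_0-\Pi x_0\rangle$.

We apply Theorem 3 with $\rho=1/2$, $\bar\ell_e=\ell_e(t_0)\in[\lambda,\lambda^2]$ and $\bar\nu=C\lambda\varepsilon$. Its constants can be taken common to the finitely many possible sets $\mathcal F$. For large $\lambda_0$, the hypotheses (8) hold:

- We have $\theta(\bar\ell_e)\ge\theta_0\lambda_0^\beta\ge\theta^*$, because $\beta>0$.
- Each $e\notin\mathcal F$ is incremented at most $C_1/\tau_-+1\le\sigma\lambda$ times in $(t_0,t]$.
- For $u\in\mathcal Y$, we have $\langle d,u\rangle\le L\|u\|\le CL\sum_{e\notin\mathcal F}|\langle\Pi b_e,u\rangle|$, and $CL\le\lambda/2$.

Step 1 gives $R_0\le C\lambda^{2n^4}$, and (3) gives $v\ge\lambda^{-m}/C$. Therefore
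$$
T_*=\frac C\gamma\log\Big(1+\frac{\gamma R_0^{1/n}}{v}\Big)\le Ch,
$$
with a constant independent of $C_1$. Choose $C_1$ so that $T_*\le(C_1-2\tau_+)h$. Then $\|\Pi x_0\|\le C\lambda\varepsilon$ on $[t-2\tau_+h,t]$, which proves (13).

*Step 3: counting increments.* Suppose that $\ell_e$ is incremented at a time $t\le t^\dagger$ from a value of at least $C_2\lambda$. By (4), the bound (13) fails. So $t$ lies within $C_1h$ of time zero or of a low increment.

Such increments of $\ell_e$ are at least $\tau_-h$ apart. Consequently, up to and including time $t^\dagger$,
$$
\ell_e\le C_2\lambda+1+(|\mathcal E|\lambda+1)(2C_1/\tau_-+1)\le K\lambda .
$$
Take $\lambda_0>K$. Then $K\lambda<\lambda^2$, so $t^\dagger=\infty$. All gains stay below $K\lambda_0B$ and grow in unit steps, which proves item 1.

*Step 4: exactness.* Let $\varepsilon=0$. On a period that ends without an increment, $z_e=\langle b_e,x_0\rangle$ vanishes. The other periods number at most $|\mathcal E|K\lambda$, and each lasts at most $2\tau_+h$. Outside their closures $x_0=0$, and hence $x=0$. Together with (7), this proves item 2.

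*Step 5: accuracy.* Let $\varepsilon>0$. After the last increment, $|z_e|\le K\lambda\varepsilon$ almost everywhere, so $x_0=O(\varepsilon)$. Here the implied constants may depend on $B$, but not on $\varepsilon$. For any such time $t$, put
$$
\zeta_\mu(s)=\varepsilon^{-r_\mu}x_\mu(t+\varepsilon^{1/n}s),\qquad s\in[0,1].
$$
By (6), $\zeta'=(\Gamma_\varepsilon\otimes I)\zeta+O(1)$ and $\zeta_0=O(1)$. The matrix $\Gamma_\varepsilon$ is $\Gamma$ with its diagonal multiplied by $\varepsilon^{1/n}$.

This linear system is observable from $\zeta_0$ for every $\varepsilon\in[0,1]$. By compactness, its observability Gramian on $[0,1]$ is uniformly positive definite. Hence $\zeta(0)=O(1)$, that is, $x_\mu(t)=O(\varepsilon^{r_\mu})$. Since $G$ is lower triangular and $\bar\eta\to0$, equation (7) gives item 3. ∎

## 5. Discussion

**The gain bound has optimal order in $L$.** When $\gamma>0$, constant signals realize $d=Lb_e/\sqrt2$. Apply item 2 of Theorem 2 with $S$ the node where $b_e$ is positive. Exact consensus then requires some final gain to be at least $L/(\sqrt2N)$. Thus, for a fixed graph and initial error, not knowing $L$ costs only a constant factor in the discontinuous gains as $L\to\infty$.

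**Comparison with the first-order theorem.** Denote the gains in Aldana-López et al. (2026) by $\mathsf k_0,\mathsf k_1$. Their protocol is (1) with
$$
m=1,\quad\gamma_0=\gamma_1,\quad\beta=0,\quad\ell_e=\mathsf k_1L,\quad\theta_0=\mathsf k_0^2/\mathsf k_1.
$$
They assume $|d_i|\le L/\sqrt N$ and require $\mathsf k_1>1/\sqrt{\lambda_2}$, where $\lambda_2$ is the algebraic connectivity. For $L>0$, Theorem 2 gives finite-time consensus for all large $\mathsf k_0$ as soon as
$$
\mathsf k_1>\frac1{\sqrt N}\max_{0<|S|\le N/2}\frac{|S|}{|\partial S|}.
$$
This threshold cannot be lowered. To see this, take $d_i=L/\sqrt N$ on a maximizing set $S$, and spread the opposite total evenly over its complement. On the complete graph, the threshold is smaller than $1/\sqrt{\lambda_2}$ by the factor $\lceil N/2\rceil$. Condition (5) itself is the classical feasibility condition for network flows (Gale, 1957).

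At higher orders, Theorem 2 allows unequal link gains and arbitrary positive leakage rates. Corollary 2 of Aldana-López (2026) assumes common gains and rates proportional to $r_\mu$.

**Limitations.** The constants $C$ and $\theta^*$ come from compactness arguments and may grow quickly with the graph, although the self-tuning protocol never uses them. Theorem 1 bounds the total time spent in disagreement, but not the last instant of disagreement, since the signals may demand larger gains arbitrarily late. The case $\varepsilon=0$ presumes ideal measurements, so implementations should use $\varepsilon>0$. The two ends of a link must agree on its update instants. As in REDCHO, the derivative outputs use the local derivatives $s_i^{(\mu)}$.

## 6. Conclusions

On a fixed connected undirected graph, with positive leakage and bounded mismatch, REDCHO of any order can be tuned by its links alone. Under exact communication, the rule (4) gives finite-time consensus, with discontinuous gains of optimal order in the unknown bound. With a positive tolerance, it keeps the gains bounded under bounded errors. Explicit constants and self-tuning without leakage are not addressed here.

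## Appendix A. Auxiliary Results

**Lemma 3.** *Let Assumption 2 hold, and let $-1\le\mu<m$.*

1. *$F_\mu$ is a strictly monotone bijection of $\mathcal X$, with inverse $\nabla U_\mu^*$.*
2. *The maps $F_\mu,F_\mu^{-1},U_\mu,U_\mu^*$ are jointly continuous in their argument and in the weights.*
3. *The gap $U_\mu(u)+U_\mu^*(\xi)-\langle u,\xi\rangle$ is nonnegative and vanishes exactly when $\xi=F_\mu(u)$. It tends to infinity with $\|\xi\|$, uniformly over the weights and bounded $u$.*

**Proof.** Write $r=r_{\mu+1}>0$. Since the $b_e$ span $\mathcal X$, the function $U_\mu$ is continuously differentiable and strictly convex. It satisfies
$$
c\|y\|^{1+r}\le U_\mu(y)\le C\|y\|^{1+r}
$$
uniformly over the weights. The gradient of a finite, differentiable, strictly convex and superlinear function is a bijection, whose inverse is the gradient of the conjugate (Rockafellar, 1970, Theorems 26.5 and 26.6). This gives item 1.

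The lower bound implies $\|F_\mu(y)\|\ge c\|y\|^r$. So $(a,y)\mapsto(a,F_\mu(y))$ is a proper continuous bijection, and hence a homeomorphism. Item 2 follows, since $U_\mu^*(\xi)=\langle\xi,y\rangle-U_\mu(y)$ at $y=F_\mu^{-1}(\xi)$.

Item 3 follows from the Fenchel–Young inequality and from $U_\mu^*(\xi)\ge c'\|\xi\|^{1+1/r}$, which is a consequence of the upper bound. ∎

## References

- Aldana-López, R. (2026). Abstract homogeneous chains: a Lyapunov framework for high-order sliding modes in multi-agent systems. arXiv:2609.12250.
- Aldana-López, R., Aragüés, R., and Sagüés, C. (2021). EDCHO: High order exact dynamic consensus. *Automatica*, 131.
- Aldana-López, R., Aragüés, R., and Sagüés, C. (2022). REDCHO: Robust exact dynamic consensus of high order. *Automatica*, 141.
- Aldana-López, R., Pérez-Salesa, I., Gomez-Gutierrez, D., Aragüés, R., and Sagüés, C. (2026). Super-twisting over networks: A Lyapunov approach for distributed differentiation. arXiv:2602.01857.
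- Cruz-Zavala, E. and Moreno, J.A. (2019). Levant's arbitrary-order exact differentiator: A Lyapunov approach. *IEEE Trans. Autom. Control*, 64.
- Filippov, A.F. (1988). *Differential Equations with Discontinuous Righthand Sides*. Kluwer.
- Fu, M. and Barmish, B.R. (1986). Adaptive stabilization of linear systems via switching control. *IEEE Trans. Autom. Control*, 31.
- Gale, D. (1957). A theorem on flows in networks. *Pacific J. Math.*, 7.
- George, J. and Freeman, R.A. (2019). Robust dynamic average consensus algorithms. *IEEE Trans. Autom. Control*, 64.
- Kia, S.S., Van Scoy, B., Cortés, J., Freeman, R.A., Lynch, K.M., and Martínez, S. (2019). Tutorial on dynamic average consensus. *IEEE Control Systems Magazine*, 39.
- Levant, A. (2003). Higher-order sliding modes, differentiation and output-feedback control. *Int. J. Control*, 76.
- Rockafellar, R.T. (1970). *Convex Analysis*. Princeton University Press.
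- Xu, T., Duan, Z., Wen, G., and Sun, Z. (2024). A novel dynamic event-triggered mechanism for dynamic average consensus. *Automatica*. arXiv:2311.13371.
- Zhao, Y., Liu, Y., Li, Z., and Duan, Z. (2017). Distributed average tracking for multiple signals generated by linear dynamical systems: An edge-based framework. *Automatica*. arXiv:1606.09329.
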